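# On the number of covariates in copula-based conditional quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula-based estimators of a conditional quantile converge at rate $n^{-1/2}$ when the copula is parametric and the number $d$ of covariates is fixed. We determine how large $d$ can be for a one-parameter Gaussian copula with unknown continuous margins, at a point with bounded regression index whose coordinates lie between the marginal quantiles of orders $\varepsilon$ and $1-\varepsilon$. The usual plug-in estimator keeps its first-order expansion, uniformly over this model, if and only if $d=o(n)$. A corrected estimator has the same expansion, and yields valid bootstrap bands, when $\limsup n^{-1}\log d<2\kappa(\varepsilon)$. When $\liminf n^{-1}\log d>2\kappa(\varepsilon)$, no estimator is uniformly consistent, even if the copula and the margin of the response are known. The constant $\kappa(\varepsilon)$ is the value of an extremal problem for polynomials, and we bound it explicitly.

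*Keywords:* Conditional quantile function, copula, high dimension, minimax lower bound, bias correction

## 1. Introduction

A parametric copula reduces the estimation of a conditional quantile of $Y$ given $\mathbf X=(X_1,\dots,X_d)$ to that of a few parameters and $d+1$ univariate distribution functions. Noh et al. [8] used this reduction in a weighted quantile regression, and Kraus and Czado [5] in a plug-in estimator. Rémillard et al. [11] proved that, for fixed $d$, both errors converge at rate $n^{-1/2}$ to the same Gaussian process, and they gave a bootstrap for it. The dimension does not appear in this rate. It is therefore natural to ask how many unknown margins such a result can tolerate.

For growing $d$, the closest work we know is that of Cai and Zhang [1]. In a sparse Gaussian copula regression with unknown coefficients, they bound the error of a plug-in predictor when $o\{(n/\log d)^{1/2}\}$ covariates are active and the point of prediction avoids the marginal tails. We keep the last condition, but study a one-parameter Gaussian copula in which all covariates are active, so that the difficulty comes from the margins alone.

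The obstacle is then the bias in estimating a function of a binomial proportion. Jiao and Han [4] analyze the classical corrections for this bias, and the results of Nacu and Peres [7] imply that it can be made exponentially small for analytic functions. Polynomial approximation and pairs of priors are established tools for such problems [6, 15], and Polyanskiy and Wu [9] showed that the bias–variance trade-off is dual to a $\chi^2$ lower bound. A sharp threshold needs two further steps, which to our knowledge are new. One must find the exact exponential rate of the bias under a constraint on the variance. One must also show that the responses, which do carry information on the margins [2], cannot help.

Section 2 describes the model, the estimators and a constant $\kappa$. Section 3 identifies $\kappa$ as the exponential rate of the smallest bias. In Section 4 we show that, in this model, the usual plug-in estimator breaks down when $d$ is of order $n$, while the limit for arbitrary estimators is $d=e^{\{2\kappa+o(1)\}n}$. Below that limit the expansion of [11] can be recovered. Above it, no estimator is uniformly consistent.

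## 2. Estimation of conditional quantiles with many covariates

### 2.1. The model

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take independent standard normal variables $Z_1,\dots,Z_d,\xi$, and set
$$Z_0=\theta d^{-1/2}\sum_{j=1}^dZ_j+\sigma\xi,\qquad \sigma=(1-\theta^2)^{1/2}.$$
Denote the copula of $(Z_0,\dots,Z_d)$ by $C_\theta$. We observe $n$ independent copies of $(Y,\mathbf X)$, where $Y=F_0^{-1}\{\Phi(Z_0)\}$, $X_j=F_j^{-1}\{\Phi(Z_j)\}$, and the margins $F_j$ are continuous. For a given $\mathbf x$, put $v_j=F_j(x_j)$. The conditional quantile is $Q(\alpha,\mathbf x)=F_0^{-1}\{\Gamma(\alpha)\}$, with
$$\Gamma(\alpha)=\Phi(y_\alpha),\qquad y_\alpha=\theta\mu+\sigma\Phi^{-1}(\alpha),\qquad \mu=d^{-1/2}\sum_{j=1}^d\Phi^{-1}(v_j).$$

Fix $\varepsilon\in(0,1/2)$, $M>0$ and $0<\theta_-\le\theta_+<1$. The model $\mathcal P_d$ consists of the laws above for which
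$$\theta\in[\theta_-,\theta_+],\qquad \mathbf v\in[\varepsilon,1-\varepsilon]^d,\qquad|\mu|\le M.$$
The bound on the index $\mu$ keeps the quantile away from the tails of $Y$. Throughout, $d=d_n$, and limits are taken along arbitrary sequences of laws in $\mathcal P_{d_n}$. The letter $C$ denotes constants that do not depend on $n$, $d$ or the law.

### 2.2. Estimation of the copula

Let $\bar K_n$ be the average over $j$ of the sample Kendall's tau between $Y$ and $X_j$. Define $\theta_n=d^{1/2}\sin(\pi\bar K_n/2)$, truncated to $[\theta_-/2,(1+\theta_+)/2]$, and $\sigma_n=(1-\theta_n^2)^{1/2}$.

The variable $d^{1/2}\bar K_n$ is a U-statistic with kernel
$$K=\operatorname{sgn}(Z_0-Z_0')\,d^{-1/2}\sum_{j=1}^d\operatorname{sgn}(Z_j-Z_j').$$
Here $\mathrm EK=(2/\pi)d^{1/2}\arcsin(\theta d^{-1/2})$ and $\mathrm EK^4\le3$. The first two derivatives of $y\mapsto d^{1/2}\sin(\pi yd^{-1/2}/2)$ are bounded uniformly in $d$. Hence, for any sequence $d_n$, Hájek's projection gives
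$$\Theta_n=n^{1/2}(\theta_n-\theta)=n^{-1/2}\sum_{i=1}^nJ_i+o_P(1),\tag{1}$$
where the $J_i$ are copies of $\pi(1-\theta^2/d)^{1/2}\{\mathrm E(K\mid Z_0,\dots,Z_d)-\mathrm EK\}$.

### 2.3. Plug-in estimators

Let $N_j=\sum_i\mathbb I(X_{ij}\le x_j)$. Write $F_{n0}^{-1}(u)$ for the order statistic of the $Y_i$ with rank $\lceil(n+1)u\rceil$, truncated to $\{1,\dots,n\}$. Any function $t$ on $\{0,\dots,n\}$ defines an estimator through
$$\mu_n=d^{-1/2}\sum_{j=1}^dt(N_j),\quad\Gamma_n(\alpha)=\Phi\{\theta_n\mu_n+\sigma_n\Phi^{-1}(\alpha)\},\quad Q_n(\alpha,\mathbf x)=F_{n0}^{-1}\{\Gamma_n(\alpha)\}.\tag{2}$$
The choice $t(i)=\Phi^{-1}\{i/(n+1)\}$, with $t(0)=-\infty$, gives the semiparametric estimator $Q_{n,sp}$ studied in [11].

### 2.4. The critical exponent

Put $\tau=1-2\varepsilon$, $I=[-\tau,\tau]$, $|f|_I=\sup_I|f|$ and $g(w)=\Phi^{-1}\{(1+w)/2\}$. Under $\mathrm E_w$, let $N$ be binomial with parameters $n$ and $v=(1+w)/2$. Every polynomial $P$ of degree at most $n$ can be written as $P(w)=\mathrm E_wt(N)$ for a unique $t$. Set
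$$\|P\|_n=\max_{w\in I}\{\mathrm E_w|t(N)|^2\}^{1/2}.$$
Clearly $|P|_I\le\|P\|_n$. Also $\|PR\|_{n+m}\le\|P\|_n\|R\|_m$, as one sees by multiplying estimators from independent samples and conditioning on the total count. Define
$$\kappa=\kappa(\varepsilon)=\sup\left\{-m^{-1}\log|R|_I:\ m\ge1,\ \deg R\le m,\ R(\pm1)=1,\ \|R\|_m\le1\right\},\tag{3}$$
where $R$ has real coefficients.

## 3. Asymptotic behavior of the smallest bias

We use standard facts on subharmonic functions [10], among which we count the constant $-\infty$. In particular, for a family that is locally uniformly bounded above, the upper semicontinuous regularization $(\cdot)^*$ of its supremum is subharmonic. The same holds for the upper limit of such a sequence [10, Section 3.4].

### 3.1. Growth of polynomials

For $z\in\mathbb C$, set
$$q(z)=\min_{w\in I}\frac12\log\left(1+\frac{|z-w|^2}{1-w^2}\right),\qquad G(z)=\operatorname{arccosh}\frac{|z-\tau|+|z+\tau|}{2\tau}.$$
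Both functions are continuous, vanish exactly on $I$, and equal $\log|z|+O(1)$ at infinity. The function $G$ is the Green function of $\mathbb C\setminus I$, and is harmonic there. The function $q$ is Lipschitz, even, and invariant under conjugation. Replacing $w$ by $\lambda w$ shows that $q(\lambda z)\le q(z)$ for $\lambda\in[0,1]$.

**Lemma 1.** *If $\deg P\le n$ and $A=\sup_z|P(z)|e^{-nq(z)}$, then $A\le\|P\|_n\le(n+1)^{1/2}A$.*

*Proof.* With $y=(1+z)/2$ and $v=(1+w)/2$, we have $P(z)=\sum_it(i)\binom niy^i(1-y)^{n-i}$ and
$$1+\frac{|z-w|^2}{1-w^2}=\frac{|y|^2}{v}+\frac{|1-y|^2}{1-v}.\tag{4}$$
The first bound is thus the Cauchy–Schwarz inequality. For the second, the substitution $\zeta=y/(1-y)$ gives
$$\Big|\sum_it(i)\tbinom ni\zeta^i\Big|^2\le A^2\left(\frac{|\zeta|^2}v+\frac1{1-v}\right)^n.$$
Parseval's identity on the circle $|\zeta|^2=rv/(1-v)$ yields
$$\sum_i|t(i)|^2\tbinom ni^2v^i(1-v)^{n-i}r^i\le A^2(1+r)^n.$$
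Integrate over $r>0$ against $(n+1)(1+r)^{-n-2}\,dr$. The integral of $r^i$ is $1/\binom ni$, so $\mathrm E_w|t(N)|^2\le(n+1)A^2$. □

The next lemma passes from subharmonic functions to polynomials, as is customary in weighted potential theory [12].

**Lemma 2.** *Let $u$ be subharmonic on $\mathbb C$, with $u\le q$, $u(\pm1)\ge0$, and $u\le-k_0<0$ on $I$. For each $k\in(0,k_0)$ there are an integer $m$ and a real polynomial $R$ of degree at most $m$ such that $R(\pm1)=1$, $\|R\|_m<1$ and $|R|_I\le e^{-km}$. In particular, $k_0\le\kappa$.*

*Proof.* Fix $\delta>0$. Convolution with a radial mollifier of small radius $r$ gives a continuous subharmonic function $u_\delta\ge u$ with
$$\sup_{|z'-z|\le r}u_\delta(z')\le\begin{cases}q(z)+\delta,&z\in\mathbb C,\\-k_0+\delta,&z\in I.\end{cases}\tag{5}$$
This uses the Lipschitz property of $q$ and the upper semicontinuity of $u$. Let $\chi$ be smooth, compactly supported in $\{u_\delta>-\delta\}$, and equal to 1 near $\pm1$.

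Hörmander's theorem [3, Theorem 4.4.2] states that, for subharmonic $\psi$, the equation $\bar\partial f=\bar\partial\chi$ has a solution with
$$\int|f|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\bar\partial\chi|^2e^{-\psi},$$
provided the right side is finite. Take $\psi=2\ell u_\delta+2\log|z^2-1|$ for an integer $\ell$. The right side is at most $Ce^{2\ell\delta}$, with $C$ independent of $\ell$. Near $\pm1$ the function $f$ is holomorphic, and finiteness of the left side forces $f(\pm1)=0$. So $P=\chi-f$ is entire, $P(\pm1)=1$, and
$$\int|P|^2e^{-2\ell u_\delta}(1+|z|^2)^{-4}\le Ce^{2\ell\delta}.$$
The mean value inequality on discs of radius $r$, together with (5) and $1+|z|^2\le Ce^{2q(z)}$, gives
$$|P(z)|\le Ce^{2\ell\delta}e^{(\ell+4)q(z)},\qquad|P|_I\le Ce^{\ell(2\delta-k_0)}.$$
Thus $P$ is a polynomial of degree at most $\ell+4$. Taking real parts of its coefficients preserves these bounds, and Lemma 1 gives $\|P\|_{\ell+4}\le C\ell^{1/2}e^{2\ell\delta}$.

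The polynomial $R_0(z)=(1+z^2)/2$ is the probability that two trials agree, so $\|R_0\|_2=\{(1+\tau^2)/2\}^{1/2}=e^{-c}$ with $c>0$. Set $j=\lceil3\ell\delta/c\rceil$, $R=PR_0^j$ and $m=\ell+4+2j$. As $\ell\to\infty$, $\|R\|_m\to0$ and $m/\ell\to1+6\delta/c$. Since $|R|_I\le|P|_I$, it suffices to take $\delta$ small and then $\ell$ large. □

**Proposition 1.** *With $s=(1-\tau^2)^{1/2}=2\{\varepsilon(1-\varepsilon)\}^{1/2}$,*
$$s\operatorname{artanh}s\le\kappa\le\min\left\{\operatorname{artanh}s,\ \tfrac12\log(1+4s^2/\tau^2)\right\}.$$

*Proof.* Note that $G(\pm1)=\operatorname{artanh}s$. Let $A=(|z-1|+|z+1|)/2\ge1$. By convexity $G(z)\le\operatorname{arccosh}(A/\tau)$, and by (4) $q(z)\ge\log A$. Therefore
$$s\{G(z)-G(1)\}\le\int_1^A\frac{s\,dy}{(y^2-\tau^2)^{1/2}}\le\log A\le q(z),$$
and Lemma 2 gives the lower bound.

Next take $R$ as in (3), write $|R|_I=e^{-km}$, and set $u=m^{-1}\log|R|$. By Lemma 1, $u\le q$. The maximum principle gives $u\le G-k$, whence $k\le G(1)$. A point of the ellipse $\{G=2G(1)\}$ has the form $z=\tau\cosh\{2G(1)+i\omega\}$. For $w=\tau\cos\omega$ one finds $|z-w|^2=(4s^2/\tau^2)(1-w^2)$. So $u\le B=\frac12\log(1+4s^2/\tau^2)$ on the ellipse, and $u\le-k+(k+B)G/\{2G(1)\}$ inside it. At $z=1$ this gives $k\le B$. □

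For example, $9.7<e^{2\kappa}<14$ when $\varepsilon=1/4$. As $\varepsilon\to0$, the ratio $\kappa/\varepsilon$ lies between $4+o(1)$ and $8+o(1)$.

### 3.2. Construction of the bias correction

We recall the proof of a classical fact.

**Lemma 3.** *The function $g$ continues analytically along every path in $\mathbb C\setminus\{\pm1\}$ starting in $(-1,1)$.*

*Proof.* The entire function $\Phi$ has no critical point. Continuation of $\Phi^{-1}$ can therefore fail at $c$ only if $\Phi(y)\to c$ along a curve going to infinity. Uniformly in $\operatorname{Re}y\ge0$, one has $1-\Phi(y)\sim\varphi(y)/y$ as $|y|\to\infty$. Such a curve eventually avoids the imaginary axis, where $|\Phi|\to\infty$, and by symmetry we may place it in the right half-plane. If $c\notin\{0,1\}$, then $\varphi(y)/y$ has a nonzero finite limit along it. Hence $-y^2/2-\log y$ converges, which is impossible. □

**Proposition 2.** *For each $k\in(0,\kappa)$ there are real functions $t_n$, depending only on $k$ and $\varepsilon$, such that, uniformly in $w\in I$,*
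$$|\mathrm E_wt_n(N)-g(w)|\le Ce^{-kn},\qquad\operatorname{Var}_w\{t_n(N)-2g'(w)N/n\}\le Cn^{-2}.$$

*Proof.* Choose $k_1\in(k,\kappa)$. By (3) and Lemmas 1 and 2, there are $m$ and a real $R$ with $R(\pm1)=1$, $\gamma=\|R\|_m<1$ and $|R|_I\le e^{-k_1m}$. The component of $\{|R|<1\}$ containing $I$ omits $\pm1$, and it is simply connected by the maximum principle. By Lemma 3, $g$ extends holomorphically to it.

Choose $r<1$, larger than both $\gamma$ and $e^{-(k_1-k)m}$, which is not the modulus of a critical value of $R$. Let $\Lambda$ be the boundary of the component of $\{|R|<r\}$ containing $I$. Cauchy's formula gives the Jacobi series [14]
$$g(w)=\sum_{j\ge0}A_j(w)R(w)^j,\qquad A_j(w)=\frac1{2\pi i}\oint_\Lambda\frac{R(z)-R(w)}{z-w}\,\frac{g(z)}{R(z)^{j+1}}\,dz.$$
Each $A_j$ is a polynomial of degree less than $m$, real by symmetry, with coefficients $O(r^{-j})$. Consequently
$$|A_jR^j|_I\le Ce^{-kmj},\qquad\|A_jR^j\|_{m(j+1)}\le C(\gamma/r)^j.$$
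Let $P_n$ be the sum of the terms with $j<\lfloor n/m\rfloor$, and let $t_n(N)$ be its unbiased estimator. The bound on the bias follows.

If $\deg P\le\ell\le n$, the unbiased estimator of $P$ is a U-statistic of order $\ell$, with Hájek projection $P(w)+2P'(w)(N/n-v)$. In Hoeffding's decomposition [13, Chapters 11–12], the variance of its component of order $c$ is $\binom\ell c/\binom nc\le(\ell/n)^c$ times that of the corresponding component of the kernel. The remainder after projection thus has standard deviation at most $(\ell/n)\|P\|_\ell$. Summing over $j$, the remainder for $t_n$ has standard deviation at most
$$Cn^{-1}\sum_{j\ge0}m(j+1)(\gamma/r)^j=O(n^{-1}).$$
Finally, the series converges geometrically on a complex neighborhood of $I$, so $|P_n'-g'|_I$ is exponentially small. □

### 3.3. Optimality of the exponent

Any improvement of the exponent makes the second moment exponentially large.

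**Proposition 3.** *For each $k>\kappa$ there is $\eta>0$ such that, for all large $n$, every real polynomial $P$ of degree at most $n$ with $|P-g|_I\le e^{-kn}$ satisfies $\|P\|_n>e^{\eta n}$.*

*Proof.* We show that better approximations would converge to a continuation of $g$ at real points beyond 1, where that continuation is not real.

*Step 1: an extremal function.* Let $\mathcal U$ be the class of subharmonic functions on $\mathbb C$ that are at most $q$ everywhere and at most $-\kappa$ on $I$. Let $U$ be its supremum. By the maximum principle, every member is at most $\min(q,G-\kappa)$. This bound is continuous, so $U^*\in\mathcal U$ and $U=U^*$. Clearly $U\ge-\kappa$. By the properties of $q$, the function $U$ is even, invariant under conjugation, and satisfies $U(\lambda z)\le U(z)$ for $\lambda\in[0,1]$.

We claim that $U(1)=0$. For each $\delta>0$, (3) and Lemma 1 provide a member $m^{-1}\log|R|-\delta$ of $\mathcal U$, so $U(1)\ge0$. If $U(1)>0$, Lemma 2 applied to $U-U(1)$ would give $\kappa+U(1)\le\kappa$. This proves the claim. It follows that $U\le0$ on $[-1,1]$, and that $U\ge0$ on $S=(-\infty,-1]\cup[1,\infty)$.

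On $(\tau,1]$ we have $U\le0<q$. Each point of this interval is thus the center of a closed disc, disjoint from $I$, on which $\sup U<\inf q$. The Poisson modification of $U$ on that disc belongs to $\mathcal U$. Hence $U$ is harmonic on a connected neighborhood of $(\tau,1]$.

On that neighborhood, with $z=x+iy$, the function $xU_x+yU_y$ is harmonic and nonnegative. If it vanished at 1, it would vanish identically. Then $U=0$ on $(\tau,1]$, contrary to $U\le G-\kappa$. So, for some $c_0>0$,
$$U(z)=c_0\operatorname{Re}(z-1)+O(|z-1|^2),\qquad z\to1.\tag{6}$$

*Step 2: comparison with $U$.* Suppose the proposition fails. Then there are $n_i\to\infty$ and real polynomials $P_i$ with $|P_i-g|_I\le e^{-kn_i}$ and $\|P_i\|_{n_i}\le e^{n_i/i}$. Extend $g$ to $\mathbb C\setminus S$ by Lemma 3, and define the subharmonic functions
$$u=\Big(\limsup_in_i^{-1}\log|P_i-g|\Big)^*\ \text{ on }\mathbb C\setminus S,\qquad h=\Big(\limsup_in_i^{-1}\log^+|P_i|\Big)^*\ \text{ on }\mathbb C.$$
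Lemma 1 gives $h\le q$. Since $g$ is locally bounded, $\max(u,0)=h$ off $S$. The functions $n_i^{-1}\log|P_i-g|$ are uniformly bounded above on the disc $|z|\le(1+\tau)/2$, and are at most $-k$ on $I$. The maximum principle on this disc minus $I$ gives
$$u\le-k+CG\quad\text{near }I.\tag{7}$$

Let $U_\delta\ge U$ be a mollification as in (5), with $k_0=\kappa$. Define $W=\max(u,U_\delta+\delta)$ off $S$, and $W=\max(h,U_\delta+\delta)$ on the open set $\{U_\delta+\delta>0\}$, which contains $S$. The two definitions agree on the overlap, so $W$ is subharmonic on $\mathbb C$. By (5) and (7), $W-2\delta\in\mathcal U$, and hence $W\le U+2\delta$. Letting $\delta\to0$, we obtain
$$u\le U\ \text{ on }\mathbb C\setminus S,\qquad h\le\max(U,0)\ \text{ on }\mathbb C.\tag{8}$$
Near $(\tau,1)$, the function $U-u$ is superharmonic and nonnegative. It is positive near $\tau$, by (7) and $U\ge-\kappa>-k$. By the minimum principle, it is positive on all of $(\tau,1)$.

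*Step 3: crossing the cut.* Write $z=1-re^{i\omega}$, and consider the sector $\Sigma=\{0<r<r_0,\ |\omega|<4\pi/3\}$ on the Riemann surface of the logarithm. By (6), we can choose $r_0$ so that $U$ is harmonic on $\Sigma$ and positive where $|\omega|\ge\pi$.

Continue $g$ from $|\omega|<\pi$ to $\Sigma$, and define $u$ there by the same formula. We still have $\max(u,0)=h$, so (8) gives $u\le U$ on all of $\Sigma$. By Step 2 and the minimum principle, $U-u>0$ on $\Sigma$. Being lower semicontinuous, $U-u$ is bounded away from zero on the arc $r=r_0/2$, $|\omega|\le5\pi/4$.

The harmonic function $r^{2/5}\cos(2\omega/5)$ vanishes for $|\omega|=5\pi/4$ and as $r\to0$. The minimum principle therefore gives $c_1>0$ such that
$$U-u\ge c_1r^{2/5}\cos(2\omega/5),\qquad r\le r_0/2,\quad|\omega|\le5\pi/4.$$
At $\omega=\pi$, that is at $z=1+r$, this and (6) yield $u\le Cr-c_1r^{2/5}\cos(2\pi/5)<0$ for small $r$.

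However, at that point $\Phi(g)=1+r/2>1$, so $g$ is not real. Since $P_i$ is real there, $|P_i-g|\ge|\operatorname{Im}g|>0$ for all $i$. Hence $u\ge0$, a contradiction. □

## 4. Asymptotic behavior of the conditional quantile estimators

Fix $[a,b]\subset(0,1)$. We measure errors through the process
$$\mathbb Q_n(\alpha)=n^{1/2}[F_0\{Q_n(\alpha,\mathbf x)\}-\Gamma(\alpha)],\qquad\alpha\in[a,b],$$
which requires no smoothness of $F_0$. If $F_0$ is fixed and has a positive continuous density, the Delta method returns to the scale of $Y$. All remainders below are uniform in $\alpha\in[a,b]$.

Let $\mathbb D_n$ be the uniform empirical process of the $F_0(Y_i)$, and set
$$\mathbb A_n=\Big(\frac nd\Big)^{1/2}\sum_{j=1}^d\frac{N_j/n-v_j}{\varphi\{\Phi^{-1}(v_j)\}},$$
$$\mathbb L_n(\alpha)=\varphi(y_\alpha)\left[\theta\mathbb A_n+\{\mu-\theta\Phi^{-1}(\alpha)/\sigma\}\Theta_n\right]-\mathbb D_n\{\Gamma(\alpha)\}.\tag{9}$$
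For fixed $d$, this is the linear term that produces the limit in Theorem 2 of [11].

Both $\mathbb A_n$ and the sum in (1) are normalized sums of $n$ i.i.d. centered variables whose fourth moments are bounded uniformly in $d$. The law of $\mathbb D_n$ does not depend on $d$. By Lyapunov's theorem, for any $d_n$, the sequence $\mathbb L_n$ is asymptotically tight and its limit points are continuous centered Gaussian processes.

Recall also that $n^{1/2}\{F_0\circ F_{n0}^{-1}(u)-u\}=-\mathbb D_n(u)+o_P(1)$ uniformly in $u\in[0,1]$. Taylor's formula in (2) and the asymptotic equicontinuity of $\mathbb D_n$ then show that, for bounded constants $\beta_n$,
$$n^{1/2}(\mu_n-\mu)=\mathbb A_n+\beta_n+o_P(1)\quad\Longrightarrow\quad\mathbb Q_n(\alpha)=\mathbb L_n(\alpha)+\theta\varphi(y_\alpha)\beta_n+o_P(1).\tag{10}$$

### 4.1. Convergence of the usual plug-in estimator

**Theorem 1.** *Consider $Q_{n,sp}$ in the model $\mathcal P_d$. If $d=o(n)$, then $\mathbb Q_{n,sp}=\mathbb L_n+o_P(1)$. If all $v_j=1/2$ and $d/n\to c<\infty$, then*
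$$\mathbb Q_{n,sp}(\alpha)=\mathbb L_n(\alpha)-\theta\varphi(y_\alpha)(\pi c/2)^{1/2}+o_P(1).$$
*If all $v_j=1/2$ and $d/n\to\infty$, then $\mathbb Q_{n,sp}(\alpha)\to-\infty$ in probability.*

*Proof.* Write $\psi=\Phi^{-1}$, and let $\tilde\mu_n$ correspond to $t(i)=\psi\{\max(i,1)/(n+1)\}$. The event $|N/n-v|>\varepsilon/2$ has exponentially small probability, and $|t|\le C(\log n)^{1/2}$. Off this event we apply Taylor's formula. Uniformly in $v\in[\varepsilon,1-\varepsilon]$, it gives $\operatorname{Var}\{t(N)-\psi'(v)N/n\}=O(n^{-2})$ and
$$\mathrm Et(N)=\psi(v)+B(v)/n+O(n^{-3/2}),\qquad B(v)=-v\psi'(v)+v(1-v)\psi''(v)/2.$$
Since the $N_j$ are independent,
$$n^{1/2}(\tilde\mu_n-\mu)=\mathbb A_n+(d/n)^{1/2}\Big\{d^{-1}\sum_jB(v_j)+o(1)\Big\}+o_P(1).$$
Note that $B(1/2)=-(\pi/2)^{1/2}$. If $d=O(n)$, no count vanishes with probability tending to one, and (10) gives the first two claims. In the last case, $\mu=0$ and $n^{1/2}\mu_n\le n^{1/2}\tilde\mu_n\to-\infty$ in probability. As $\theta_n\ge\theta_-/2$, the claim follows from (1) and (2). □

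**Remark 1.** The failure is not due to the denominator $n+1$. With $(N+c_1)/(n+c_2)$, the first term of $B$ becomes $(c_1-c_2v)\psi'(v)$. By Mills' ratio, $B/\psi'=c_1-1/2+\psi^{-2}/2+O(\psi^{-4})$ as $v\to0$, while $\psi/\psi'$ is exponentially small in $\psi^2$. By analyticity, $B$ is not proportional to $\psi$ on $[\varepsilon,1-\varepsilon]$. Mixing two suitable values of $v_j$ then gives $\mu\to0$ and a nonzero limit for $d^{-1}\sum_jB(v_j)$.

### 4.2. Convergence of the corrected estimator

**Theorem 2.** *Suppose that $\limsup n^{-1}\log d<2k<2\kappa$. Define $Q_n$ by (2), with the function $t_n$ of Proposition 2. Then, in the model $\mathcal P_d$, $\mathbb Q_n=\mathbb L_n+o_P(1)$.*

*Proof.* By Proposition 2 and the independence of the $N_j$, the variable $n^{1/2}(\mu_n-\mu)-\mathbb A_n$ has mean $O\{(nd)^{1/2}e^{-kn}\}=o(1)$ and variance $O(1/n)$. Now apply (10). □

**Remark 2.** The rate $n^{-1/2}$ holds in the same range of $d$ for every *known* Gaussian copula whose correlation matrix has eigenvalues in a fixed interval $[1/L,L]$, provided $\mathbf v\in[\varepsilon,1-\varepsilon]^d$. In that case $\Gamma(\alpha)=\Phi\{\sum_j\beta_j\Phi^{-1}(v_j)+\sigma\Phi^{-1}(\alpha)\}$ with $\sum_j\beta_j^2\le L$. The estimator $\sum_j\beta_jt_n(N_j)$ of the index has bias $O(d^{1/2}e^{-kn})$.

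To bound its variance, expand each $t_n(N_j)$ in Hermite polynomials of $(Z_{1j},\dots,Z_{nj})$. A normalized Hermite polynomial of degree $p\ge1$ has, across columns, a covariance matrix equal to the $p$th Hadamard power of the correlation matrix of $(Z_1,\dots,Z_d)$. By Schur's product theorem, this power has norm at most $L$. The variance is thus at most $L\sum_j\beta_j^2\operatorname{Var}t_n(N_j)=O(1/n)$. The eigenvalues for $C_\theta$ lie in $\{1,1\pm\theta\}$, so the next theorem shows that the constant $2\kappa$ is also sharp for this larger class when $L>1$.

### 4.3. A lower bound for all estimators

Fix $\alpha\in(0,1)$, $\theta\in[\theta_-,\theta_+]$ and a continuous $F_0$, and let $\mathcal P_d'$ be the corresponding submodel of $\mathcal P_d$. Set
$$\Delta=\tfrac12\left[\Phi\{\theta M+\sigma\Phi^{-1}(\alpha)\}-\Phi\{-\theta M+\sigma\Phi^{-1}(\alpha)\}\right].$$
In $\mathcal P_d'$, an error of at most $\Delta$ can be guaranteed without looking at the data.

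**Theorem 3.** *Suppose that $\liminf n^{-1}\log d>2\kappa$. For every $\Delta'<\Delta$ and every sequence of estimators $\tilde Q_n$, possibly depending on $\theta$ and $F_0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_d'}P\left\{|F_0(\tilde Q_n)-\Gamma(\alpha)|>\Delta'\right\}\ge\frac12.$$

*Proof.* Choose $k$ with $2\kappa<2k<\liminf n^{-1}\log d$, and take $\eta$ from Proposition 3.

*Step 1: duality.* This step follows the idea of [9]. For a signed measure $\nu$ on $I$, write $\nu_i=\int P_w(N=i)\,d\nu(w)$. Consider
$$H(t;\nu,\lambda)=e^{kn}\Big\{\int g\,d\nu-\sum_it(i)\nu_i\Big\}+e^{-2\eta n}\sum_it(i)^2\lambda_i,$$
where $t\in\mathbb R^{n+1}$, $|\nu|(I)\le1$, and $\lambda$ is a probability measure on $I$. For large $n$, Proposition 3 gives $\max_{\nu,\lambda}H\ge1$ for every $t$.

The function $H$ is convex in $t$, and it is affine and continuous on the weak* compact convex set of pairs $(\nu,\lambda)$. By the minimax theorem, some pair satisfies $\inf_tH\ge1$. With $D=\int g\,d\nu$, this reads
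$$e^{kn}D\ge1+\tfrac14e^{2(k+\eta)n}\sum_i\nu_i^2/\lambda_i.$$
Since $1+y^2/4\ge y$, we obtain
$$D\ge e^{-kn},\qquad\sum_i\nu_i^2/\lambda_i\le e^{-2\eta n}D^2.\tag{11}$$
Replace $\nu$ by its odd part and $\lambda$ by its even part. The bounds (11) persist, because $g$ is odd and $(x,y)\mapsto x^2/y$ is convex. In particular, $\nu(I)=0$.

*Step 2: the priors.* Fix $A\in(0,M)$ and set
$$\pi_0=\Big\{1-\frac{1+|\nu|(I)}n\Big\}\delta_{\{0\}}+\frac{\lambda+|\nu|}n,\qquad\pi_\pm=\pi_0\pm\frac{A}{d^{1/2}D}\,\nu,$$
where $\delta_{\{0\}}$ is the point mass at 0. By (11), $|d\pi_\pm/d\pi_0-1|\le\rho_n=Ane^{kn}d^{-1/2}$, which is exponentially small. Thus $\pi_\pm$ are probability measures for large $n$.

Draw $w_1,\dots,w_d$ independently from one of the three priors, and put $v_j=(1+w_j)/2$. Let $F_j$ have density $v_j$ on $[x_j-1,x_j]$ and $1-v_j$ on $(x_j,x_j+1]$. After a translation, we may assume that $\mathbf x=0$. Under $\pi_\pm$, the index $\mu$ has mean $\pm A$ and variance $O(1/n)$. So $\mu\to\pm A$ in probability, and the law drawn belongs to $\mathcal P_d'$ with probability tending to one.

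Let $M_0$ and $M_\pm$ be the resulting laws of one column $(X_{1j},\dots,X_{nj})$. Their likelihood ratios depend only on $N_j$. By (11),
$$d\,\chi^2(M_\pm,M_0)\le nA^2e^{-2\eta n}.\tag{12}$$
Hence the total variation distance between $M_\pm^{\otimes d}$ and $M_0^{\otimes d}$ tends to zero.

*Step 3: the responses.* Let $K_0$ and $K_+$ be the joint laws, under $\pi_0$ and $\pi_+$, of an observed column $X\in\mathbb R^n$ and its latent column $Z\in\mathbb R^n$. Under both, $Z$ is standard normal. Define a third law $K'$ by drawing $X$ from $M_+$, and then $Z$ given $X$ as under $K_0$.

Each of these three laws generates a data set as follows. Take $d$ independent columns, and form the vector of latent responses $\theta d^{-1/2}\sum_jZ_{\cdot j}+\sigma\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard normal vector. Call the laws of the observed data $\mathbf P_0$, $\mathbf P_+$ and $\mathbf P'$. Under $\mathbf P'$ and $\mathbf P_0$, the responses have the same conditional law given the covariates. So Step 2 gives $\|\mathbf P'-\mathbf P_0\|_{TV}\to0$.

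Both $dK_+/dK_0$ and $dK'/dK_0=dM_+/dM_0$ are within $\rho_n$ of 1. Moreover, $K_+$ and $K'$ have the same $X$-margin. A maximal coupling given $X$ therefore yields $(X,Z)\sim K_+$ and $(X,Z')\sim K'$ with $P(Z\ne Z')\le\rho_n$. By the Cauchy–Schwarz inequality,
$$\mathrm E\|Z-Z'\|^2\le Cn\rho_n^{1/2},\qquad\|\mathrm E(Z-Z')\|^2=\Big\|\mathrm E_{K_0}\Big\{\Big(\frac{dM_+}{dM_0}-1\Big)Z\Big\}\Big\|^2\le n\chi^2(M_+,M_0).$$
For $d$ independent copies of this coupling, (12) gives
$$\mathrm E\Big\|d^{-1/2}\sum_j(Z_{\cdot j}-Z'_{\cdot j})\Big\|^2\le Cn\rho_n^{1/2}+n^2A^2e^{-2\eta n}\longrightarrow0.$$
Translating $\sigma\boldsymbol\xi$ by a vector $y$ changes its law by at most $\|y\|/\sigma$ in total variation. Conditioning on the coupled columns, we conclude that $\|\mathbf P_+-\mathbf P'\|_{TV}\to0$. The same argument applies to $\pi_-$, so $\|\mathbf P_+-\mathbf P_-\|_{TV}\to0$.

*Step 4: conclusion.* Take $A$ so close to $M$ that the two values $\Phi\{\pm\theta A+\sigma\Phi^{-1}(\alpha)\}$ differ by more than $2\Delta'$. Test $\mathbf P_+$ against $\mathbf P_-$ by choosing the value nearer to $F_0(\tilde Q_n)$. By Step 3, the two error probabilities sum to $1+o(1)$. By Step 2, outside an event of vanishing probability, an error implies that the law is in $\mathcal P_d'$ and that $|F_0(\tilde Q_n)-\Gamma(\alpha)|>\Delta'$. □

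### 4.4. Bootstrapping

As in [11], we resample from the fitted copula. Only the linear term (9) is resampled, and its coefficients use the corrected index $\mu_n$.

**Algorithm 1.** Let $\tilde v_j$ be the point of $[\varepsilon,1-\varepsilon]$ nearest to $N_j/n$, and fix $p\in(0,1)$.

- Draw a sample of size $n$ from $C_{\theta_n}$.
- Compute $(\mathbb A_n^\star,\Theta_n^\star,\mathbb D_n^\star)$ from it, treating $\theta_n$ and $\tilde{\mathbf v}$ as the true values.
- Form $\mathbb L_n^\star$ by (9), with $(\theta_n,\mu_n)$ in place of $(\theta,\mu)$.
- Let $c_n$ be the conditional quantile of order $1-p$ of $\sup_{[a,b]}|\mathbb L_n^\star|$.

**Theorem 4.** *Under the assumptions of Theorem 2, the probability that*
$$F_{n0}^{-1}\{\Gamma_n(\alpha)-n^{-1/2}c_n\}\le Q(\alpha,\mathbf x)\le F_{n0}^{-1}\{\Gamma_n(\alpha)+n^{-1/2}c_n\}\quad\text{for all }\alpha\in[a,b]$$
*tends to $1-p$.*

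*Proof.* Pass to a subsequence along which $\theta$, $\mu$ and the law of $(\mathbb A_n,\Theta_n,\mathbb D_n)$ converge. Let $\mathbb L$ be the limit of $\mathbb L_n$.

First take deterministic $\theta'$ and $\mathbf v'\in[\varepsilon,1-\varepsilon]^d$ with $\theta'-\theta\to0$ and $d^{-1}\sum_j|v_j'-v_j|\to0$. Build both models from the same $(Z_1,\dots,Z_d,\xi)$. The squared $L^2$ distance between the two summands of $\mathbb A_n$ is at most $Cd^{-1}\sum_j|v_j'-v_j|$. The two versions of $Z_0$ have correlation tending to one. Hence the summands of $\mathbb D_n(u)$ are also close in $L^2$, and so are those of (1), because $\mathrm EK^4\le3$. The triple therefore has the same Gaussian limit under $(\theta',\mathbf v')$.

Now $\theta_n-\theta$, $\mu_n-\mu$ and $d^{-1}\sum_j|\tilde v_j-v_j|$ are all $o_P(1)$. So the conditional law of $\mathbb L_n^\star$ converges in probability to that of $\mathbb L$. The process $\mathbb L$ is not zero, being the difference of a smooth process and a smoothly reparametrized Brownian bridge. Its supremum norm thus has a continuous distribution function, strictly increasing on $(0,\infty)$, and $c_n$ converges in probability to its quantile of order $1-p$.

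Finally, as in (10),
$$n^{1/2}\left[F_0\circ F_{n0}^{-1}\{\Gamma_n(\alpha)\pm n^{-1/2}c_n\}-\Gamma(\alpha)\right]=\mathbb L_n(\alpha)\pm c_n+o_P(1).$$
Since $F_0\{Q(\alpha,\mathbf x)\}=\Gamma(\alpha)$, the result follows. □

## 5. Conclusion

In the Gaussian model $\mathcal P_d$, the first-order theory of the usual plug-in estimator holds uniformly exactly when $d=o(n)$. After a correction of the normal scores, the same expansion holds for $d\le e^{(2\kappa-\delta)n}$, for any fixed $\delta>0$, and confidence bands remain available. For $d\ge e^{(2\kappa+\delta)n}$, the unknown margins of the covariates alone rule out uniformly consistent estimation.

These statements concern a prescribed point $\mathbf x$ away from the marginal tails, and not a point drawn from the law of $\mathbf X$. They leave open the critical window $\log d=2\kappa n+o(n)$ and the existence of a closed form for $\kappa$.
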